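\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\DTM}{\mathrm{DTM}}

\title{Isolation Forest in High Dimensions:\\ A Limit Formula and a Sharp Separation from Nearest Neighbor Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isolation Forest (IForest) and nearest-neighbor (NN) scores are two standard unsupervised anomaly detectors. They perform similarly in low dimensions, but IForest falls behind as the dimension $d$ grows. We explain this for the original IForest algorithm, with infinitely many trees, under Huber's contamination model. We first show that when pairwise distances concentrate, IForest reduces to an explicit convex and additive score that depends only on the marginal distributions. We then determine its sample complexity for bounded, weakly dependent features and anomalies that break the dependence between them. With $\psi$ points per tree, the AUC tends to $1/2$ whenever $\log\psi=o(\sqrt d)$, and it tends to $1$ if and only if $\log\psi/\sqrt d\to\infty$. When the features are correlated and the contamination is small, NN scores reach any prescribed AUC below one with a sample size that does not depend on $d$. For interactions of order $p$, the threshold for $\log\psi$ is $d^{1-1/(2p-2)}$. Finally, we show that subtracting a second forest, grown on scrambled data, makes the sample size polynomial in $d$ at every order.
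\end{abstract}

\section{Introduction}

An unsupervised anomaly detector receives an unlabeled sample, most of it normal, and ranks points by how unusual they are. Two approaches are especially common. NN methods score a point by its distances to nearby sample points. Isolation Forest \cite{IF} splits the data recursively at random and treats points that are isolated early as anomalous.

Gu, Akoglu and Rinaldo \cite{GAR} compared the two. They found similar performance in low dimensions and an advantage for NN methods in high dimensions. They proved guarantees for NN scores through the distance-to-measure (DTM) \cite{DTM}, and pointed out that IForest lacked a comparable theory.

The theory of IForest has advanced since then, in fixed dimension. Exact depth formulas on the line appear in \cite{Morales,Zheng}, and \cite{Zheng} uses them to compare IForest with $k$NN. Jain et al.\ \cite{Jain} give precise asymptotics for one-dimensional mean depths and their fluctuations. Pelletier \cite{Pelletier} shows that in the large-sample limit the forest acts as a detector of the support. Its deterioration with the dimension has been documented empirically \cite{GAR,Dhouib}. We know of no earlier result that identifies its score, or its sample complexity, as $d\to\infty$.

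In this paper we do both. We first bound the distance between the forest and an explicit marginal score, with no independence assumption (Theorems \ref{thm:general} and \ref{thm:limit}). Our main result is that IForest needs $\exp(\Omega(\sqrt d))$ points per tree to beat chance on anomalies with normal marginals, and that this exponent is exact (Theorem \ref{thm:main}). NN methods detect broken correlations from a bounded number of points (Corollary \ref{cor:sep}). We also find the threshold for each order of interaction (Theorem \ref{thm:order}) and a correction that removes it (Theorem \ref{thm:repair}).

\section{Empirical Background: the Effect of the Dimension}

Table \ref{tab} shows the AUC values reported in \cite[Table 2]{GAR} for the datasets with at least $500$ features. We run no new experiments.

\begin{table}[h]
\centering
\caption{AUC on high dimensional datasets, from \cite{GAR}.}\label{tab}
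\begin{tabular}{lccccc}
\toprule
 & $d$ & IForest & $k$NN & $\DTM_2$ & $k^{\rm th}$NN\\
\midrule
gisette & 4970 & 0.5023 & 0.5696 & 0.5692 & 0.5429\\
isolet & 617 & 0.5485 & 0.6810 & 0.6796 & 0.6480\\
letter & 617 & 0.5600 & 0.7162 & 0.7149 & 0.6826\\
madelon & 500 & 0.5327 & 0.5608 & 0.5607 & 0.5552\\
\bottomrule
\end{tabular}
\end{table}

IForest is close to chance on all four. The explanation proposed in \cite{GAR} is that random splitting leaves many features unused. That effect disappears as trees are added, since a large forest uses every feature and every pair of features. We show that there is a second obstruction, which persists with infinitely many trees. The forest does record the dependence between features, but this signal is swamped by the fluctuations of a marginal term.

\section{Theoretical Analysis}

We state the model, identify the score of the forest, and then compare its power with that of NN methods. Proofs are in the Appendix.

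\subsection{Problem Setup}

The training sample consists of $n$ i.i.d.\ points from
\[
P=(1-\varepsilon)P_0+\varepsilon P_1
\]
on $[0,1]^d$, where $\varepsilon\in(0,1/2]$ is fixed. Let $X\sim P_0$ be a normal point and $Y\sim P_1$ an anomaly, independent of each other and of the sample. For a score $s$ built from the sample,
\[
\AUC(s)=\Pr(s(Y)>s(X))+\tfrac12\Pr(s(Y)=s(X)),
\]
where the probability also covers the sample. Subscripts on points denote coordinates. We write $F_j$ for the $j$th marginal of $P$ and for its c.d.f., and set $Q=F_1\otimes\dots\otimes F_d$.

\begin{defn}[IForest \cite{IF}]
Let $2\le\psi\le n$ and $L=\lceil\log_2\psi\rceil$. A tree is grown on $\psi$ training points drawn without replacement. Each node of depth less than $L$ with at least two points is split on a uniformly random feature, at a uniform point of the range of that feature in the node. If $x$ reaches a leaf with $N$ points, its path length is
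\[
\ell(x)=\text{depth of the leaf}+2\sum_{i=2}^N\frac1i .
\]
Let $\hat h(x)$ be the expectation of $\ell(x)$ given the training sample. The IForest score is $-\hat h$.
\end{defn}

Thus $\hat h$ is the output of an infinite forest, with the height limit and leaf adjustment of the original algorithm. We use the following assumptions. The middle three are imposed on both $Z\sim P_0$ and $Z\sim P_1$.

\begin{itemize}
\item \textbf{Assumption (A0):} $P_0$ and $P_1$ have the same one-dimensional marginals.
\item \textbf{Assumption (A1):} $Z$ has a positive density, and the conditional density of each feature given all the others lies in $[1/\kappa,\kappa]$.
\item \textbf{Assumption (A2):} For every set $S$ of features, every $j\notin S$ and all $z_S,u,u'$, the laws of $Z$ given $(Z_S,Z_j)=(z_S,u)$ and given $(Z_S,Z_j)=(z_S,u')$ can be coupled to differ in at most $\Delta$ coordinates on average.
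\item \textbf{Assumption (A3):} If the functions $f_j$ are uniformly bounded and $\sum_j\Var f_j(Z_j)\asymp d$, then $\sum_jf_j(Z_j)$ has variance of order $d$ and is asymptotically normal. The $f_j$ may depend on $d$.
\item \textbf{Assumption (A4), of order $p\ge2$:} There are a point $z$ and at least $\eta d$ disjoint sets $T_i$ of $p$ features such that
\[
\Big|\Pr(X_j\le z_j\text{ for all }j\in T_i)-\prod_{j\in T_i}F_j(z_j)\Big|\ge\eta .
\]
\end{itemize}

Limits are taken as $d\to\infty$ with the constants in these assumptions fixed. Unless stated otherwise, $n$ and $\psi$ depend on $d$ in an arbitrary way. The positive constants $c,C$ depend only on the fixed parameters.

The leading case of (A0) is $P_1=Q$. These are the \emph{dependency anomalies} of the ADBench benchmark \cite{ADBench}. Assumption (A2) is a weak dependence condition known as coupling independence \cite{CZ}. Assumptions (A1)--(A3) hold for Markov chains whose initial and transition densities are bounded above and below. They also hold for every distribution that satisfies (A1) and splits into independent blocks of bounded size (Appendix \ref{app:examples}). Assumption (A4) says that there is dependence to detect. Together with (A2), it implies that an oracle can tell $P_0$ from $Q$ with error $e^{-cd}$, so the two are nearly disjoint.

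\subsection{A limit formula for $\hat h$}

\begin{defn}[Marginal score and similarity]
Define $A(x)=\frac1d\sum_j\varphi_j(x_j)$ and $R(x,y)=\frac1d\sum_j\rho_j(x_j,y_j)-1$, where
\begin{align*}
\varphi_j(u)&=-\int_0^u\log(1-F_j(t))\,dt-\int_u^1\log F_j(t)\,dt,\\
\rho_j(u,v)&=\int_0^{u\wedge v}\frac{dt}{1-F_j(t)}+\int_{u\vee v}^1\frac{dt}{F_j(t)} .
\end{align*}
\end{defn}

Since $\varphi_j'=\log(F_j/(1-F_j))$, the function $A$ is convex and is minimized at the coordinatewise median, whatever the shape of the marginals. The kernel $R$ has mean zero in each argument and satisfies
\[
R(x,x)+R(y,y)-2R(x,y)=\frac1d\sum_j\Big|\int_{x_j}^{y_j}\frac{dt}{F_j(t)(1-F_j(t))}\Big| .
\]
Thus $-2R$ is a doubly centered $\ell_1$ distance between transformed features. Let $b_\psi=L+2\log\psi+2\gamma_E-2$, where $\gamma_E$ is Euler's constant.

\begin{theorem}\label{thm:general}
Assume (A1), and let $Z,Z'\sim P$ be independent of each other and of the sample. There are $\gamma,C>0$, depending only on $\kappa$, such that for all $d$ and all $n\ge\psi\ge2$,
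\[
\E\big|\hat h(Z)-b_\psi+2LA(Z)\big|\le4\,\E\log\E\big[e^{LR(Z,Z')}\mid Z\big]+C\Big(\frac{L^2}d+\psi^{-\gamma}\Big).
\]
\end{theorem}

IForest never computes a distance. Nevertheless, concentration of distances at scale $1/L$ forces it toward a marginal score. Under weak dependence the fluctuations of $LA$ are of order at most $L/\sqrt d$, and the next result identifies the forest at that scale.

\begin{theorem}\label{thm:limit}
Assume (A0)--(A2). Let $\psi\to\infty$, however slowly, with $\log\psi=o(\sqrt d)$. There is a number $\hat b$, which may depend on the training sample but not on the query, such that for both $Z=X$ and $Z=Y$,
\[
\hat h(Z)=\hat b-2LA(Z)+o_P\big(L/\sqrt d\big).
\]
\end{theorem}

\subsection{IForest for anomaly detection: the sharp threshold}

We now state the main result. It covers every choice of $n\ge\psi\ge2$, including the default $\psi=256$ and the full sample $\psi=n$.

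\begin{theorem}\label{thm:main}
Assume (A0)--(A3).
\begin{enumerate}
\item[(i)] If $\log\psi=o(\sqrt d)$, then $\AUC(-\hat h)\to1/2$.
\item[(ii)] If $P_1=Q$ and (A4) holds with $p=2$, then $\AUC(-\hat h)\to1$ if and only if $\log\psi/\sqrt d\to\infty$.
\end{enumerate}
\end{theorem}

Dependence of higher order is harder still.

\begin{theorem}\label{thm:order}
Let $P_1=Q$. Suppose $P_0$ satisfies (A1) and (A4) of order $p$, splits into independent blocks of at most $r$ features, and makes any $p-1$ features independent. With $d_p=d^{1-1/(2p-2)}$,
\[
\AUC(-\hat h)\to\begin{cases}1/2&\text{if }\log\psi/d_p\to0,\\ 1&\text{if }\log\psi/d_p\to\infty.\end{cases}
\]
\end{theorem}

For $L\le d$, the dependence shifts $\hat h$ by about $d(L/d)^p$, while the marginal term fluctuates by about $L/\sqrt d$. The threshold is where the two meet. It is not the depth at which trees start to encounter the interactions. For $p=3$, a typical path contains a dependent triple once $L\gg d^{2/3}$, yet the forest stays at chance until $L\asymp d^{3/4}$.

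This suggests removing the marginal term. Let $n\ge\psi d$. Let $\hat h_Q$ be the forest in which the $\psi\times d$ data matrix of each tree takes its entries from $\psi d$ distinct random training points, one entry from each. The rows of this matrix are i.i.d.\ from $Q$. Contrasting data with a scrambled copy is a familiar device \cite{SH}, as is subtracting a background score \cite{Ren}. Here it eliminates the threshold.

\begin{theorem}\label{thm:repair}
Under the hypotheses of Theorem \ref{thm:main}(ii) or of Theorem \ref{thm:order}, if $d^{p/\gamma}\le\psi\le2^{d^{1/4}}$, then $\AUC(\hat h_Q-\hat h)\to1$. The same holds when each forest has only $d^{2p}$ trees.
\end{theorem}

\subsection{Comparison with NN methods}

For $m\in(0,1)$, $k=\lceil mn\rceil$ and $q\in[1,\infty]$, let $\DTM_q(x)$ be the $q$th power mean of the Euclidean distances from $x$ to its $k$ nearest training points. The cases $q=1$ and $q=\infty$ are $k$NN and $k^{\rm th}$NN. The following calculation extends the normal approximation of distances that Angiulli \cite{Angiulli} used for independent features.

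For $a,b\in\{0,1\}$, let $\Sigma_a$ be the covariance matrix of $P_a$, and set
\[
w_a=\tfrac1d\Var_{P_a}\|Z-\E Z\|^2,\qquad v_{ab}=w_b+\tfrac4d\tr(\Sigma_a\Sigma_b).
\]
Let $\Psi_a$ be the c.d.f.\ of $(1-\varepsilon)N(0,v_{a0})+\varepsilon N(0,v_{a1})$. Put $t_a=\Psi_a^{-1}(m)$ if $q=\infty$, and $t_a=\frac1m\int_0^m\Psi_a^{-1}$ if $q<\infty$. Let $\Phi$ be the standard normal c.d.f.

\begin{prop}\label{prop:dtm}
Assume (A0)--(A3) and fix $m$ and $q$. If $n\to\infty$, however slowly, then
\[
\AUC(\DTM_q)=\Phi\Big(\frac{t_1-t_0}{\sqrt{w_0+w_1}}\Big)+o(1).
\]
\end{prop}

\begin{corollary}\label{cor:sep}
Assume (A1)--(A3), $P_1=Q$ and $\sum_{j\ne k}(\Sigma_0)_{jk}^2\ge\eta d$. For every $q$ and $\delta>0$ there are $m,\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there is an $n_0$ such that
\[
\AUC(\DTM_q)\ge1-\delta\qquad\text{for all }n,d\ge n_0 .
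\]
In the same model, the AUC of IForest tends to $1/2$ for every choice of $\psi$ as long as $n=e^{o(\sqrt d)}$.
\end{corollary}

Distances concentrate for both methods. NN methods survive this because they select the closest points, however small the spread of the distances.

\subsection{Illustrative examples}

Let $P_1$ be uniform on the cube, and let $P_0$ consist of independent $p$-tuples with density $1+\frac12\prod_{j=1}^p(2u_j-1)$. Theorem \ref{thm:order} applies, and so does Corollary \ref{cor:sep} when $p=2$. Here $\varphi_j(u)=1+u\log u+(1-u)\log(1-u)$. In the range of Theorem \ref{thm:limit}, the forest therefore ranks a point by the sum of the binary entropies of its coordinates.

Proposition \ref{prop:dtm} also predicts that $k$NN and $\DTM_2$ have the same AUC. As $\varepsilon\to0$, it predicts that the ratio of $\Phi^{-1}(\AUC)$ for $k$NN to that for $k^{\rm th}$NN is $\Phi'(z)/(mz)$, where $z=\Phi^{-1}(1-m)$. At $m=0.03$, the value used in the benchmark study of \cite{GAR}, this ratio is $1.21$. In Table \ref{tab}, $k$NN and $\DTM_2$ agree to within $0.0015$, and the four ratios are $1.63$, $1.24$, $1.20$ and $1.10$. The comparison is only suggestive, since these datasets need not satisfy our assumptions.

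\section{Conclusions}

For weakly dependent features in high dimensions, IForest is a convex marginal score until the logarithm of its subsample size reaches order $\sqrt d$. NN methods use correlations at a sample size that does not grow with $d$. The forest does contain the missing information, and subtracting its marginal term recovers it. Our analysis concerns the original height-limited algorithm, bounded features and held-out queries. It does not cover fully grown trees or unbounded features.

\appendix

\section{Preliminary Lemmas}

Throughout, $\tau=\min(1,L/d)$. The features used along the path of a query can be drawn in advance as an i.i.d.\ uniform sequence $J=(J_1,\dots,J_L)$. Any $i$ given features all occur in $J$ with probability at most $\tau^i$. We have $\hat h=\E_Jh_J$, where $h_J$ is the expected path length given $J$ and the sample. It depends only on the features in $J$, and $0\le h_J\le3L$. For a measure $\mu$, we write $\mu_J$ for its marginal on these features.

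Both $P$ and $Q$ inherit (A1). Under (A1), the joint density of any $s$ features lies in $[\kappa^{-s},\kappa^s]$. Moreover, given that $Z$ lies in a box with $j$th side $I$,
\begin{equation}\label{eq:cond}
\text{the density of $Z_j$ on $I$ lies between }\kappa^{-2}/|I|\text{ and }\kappa^2/|I| .
\end{equation}

\subsection{An idealized tree}

Let $U_1,\dots,U_L$ be independent and uniform on $[0,1]$. Starting from the cube, at step $s$ cut every current box along feature $J_s$ at relative position $U_s$. This gives a product partition $\Pi$ that is independent of the data. Let $B_s(x)$ be the box containing $x$ after $s$ steps, write $B=B_L$, and set
\[
h_J^*(x)=b_\psi+2\,\E_U\log P(B(x)),\qquad h^*=\E_Jh^*_J .
\]
If $x$ has relative position $u$ in a side, a uniform cut lowers the log-length of that side by $1+u\log u+(1-u)\log(1-u)\le1$ on average. By \eqref{eq:cond}, for every $x$,
\begin{equation}\label{eq:cut}
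\text{one cut lowers the log-probability of the box of $x$ by at most $1+2\log\kappa$ on average.}
\end{equation}
In particular $|h_J^*|\le CL$ and $0\le\varphi_j\le C$. The next lemma makes precise the view of path length as a proxy for mass \cite{Ting}.

\begin{lemma}\label{lem:ideal}
Assume (A1), and let $Z\sim P$ be independent of the sample. There are $\gamma,C>0$, depending only on $\kappa$, such that $\E(h_J(Z)-h_J^*(Z))^2\le C\psi^{-2\gamma}$ for every $J$.
\end{lemma}

\begin{proof}
\textit{Step 1: the boxes stay well populated.} Let $p_s=P(B_s(Z))$. Step $s$ divides the mass of $B_{s-1}(Z)$ into fractions $\theta$ and $1-\theta$, and $Z$ falls in the two parts with these probabilities. By \eqref{eq:cond}, $\theta\le1/4$ with conditional probability at least $1/(4\kappa^2)$. Hence, for some $\alpha=\alpha(\kappa)\in(0,1/2)$,
\[
\E\big[(p_s/p_{s-1})^{-1/2}\mid B_{s-1}(Z)\big]=\E\big[\sqrt\theta+\sqrt{1-\theta}\mid B_{s-1}(Z)\big]\le2^{1/2-\alpha}.
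\]
Since $2^L\le2\psi$,
\begin{equation}\label{eq:mass}
\E(\psi p_s)^{-1/2}\le2\psi^{-\alpha}\qquad(s\le L).
\end{equation}

\textit{Step 2: coupling.} Let the real path of $Z$ use the idealized cuts as long as each cut has points of the current node on both sides. When this first fails, continue with fresh randomness. An idealized cut conditioned to lie in the range of the node is uniform on that range, so the real path has the correct law.

The subsample is i.i.d.\ from $P$ and independent of $(Z,\Pi)$. Also $\theta\ge U_s/\kappa^2$ and $1-\theta\ge(1-U_s)/\kappa^2$. So one of the two parts of $B_{s-1}(Z)$ is empty with probability at most
\[
\E\min\Big(1,\,2\int_0^1e^{-\psi p_{s-1}u/\kappa^2}du\Big)\le\E\min\Big(1,\frac{2\kappa^2}{\psi p_{s-1}}\Big)\le C\psi^{-\alpha}.
\]

\textit{Step 3: the leaf.} Let $M=\psi p_L$, and let $N$ be the number of subsample points in $B(Z)$. By \eqref{eq:mass} and the inequalities of Markov and Chebyshev,
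\[
\Pr(M<\psi^\alpha)\le2\psi^{-\alpha/2},\qquad\Pr\big(|N-M|>\tfrac12M^{3/4}\big)\le8\psi^{-\alpha}.
\]
Suppose that neither event occurs and that the coupling succeeds. Then
\[
\ell(Z)=L+2\log N+2\gamma_E-2+O(1/N)=b_\psi+2\log p_L+O(\psi^{-\alpha/4}).
\]
The remaining event has probability at most $CL\psi^{-\alpha/2}$. Both $\ell(Z)$ and $b_\psi+2\log p_L$ have fourth moment $O(L^4)$, the latter by \eqref{eq:mass}. Cauchy--Schwarz gives $\E(\ell(Z)-b_\psi-2\log p_L)^2\le C\psi^{-\alpha/5}$. Conditioning on $Z$ and the sample proves the lemma with $\gamma=\alpha/10$.
\end{proof}

\subsection{Consequences of weak dependence}

Part (a) below is the usual coupling argument for concentration; compare \cite{Marton}.

\begin{lemma}\label{lem:weak}
Let $Z\sim\mu$ satisfy (A1) and (A2), with marginals $F_j$.
\begin{enumerate}
\item[(a)] If changing coordinate $j$ changes $f$ by at most $c_j$, then $\Var f(Z)$ and $\log\E e^{f(Z)-\E f(Z)}$ are both at most $\Delta^2\sum_jc_j^2$.
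\item[(b)] $\sum_{k\notin S}\TV(\mu_k(\cdot\mid z_S),F_k)\le\Delta|S|$ for all $S$ and $z_S$.
\item[(c)] $\E_J\TV(\mu_J,Q_J)\le\Delta L^2/d$ and $\E_J\E_Q(d\mu_J/dQ_J)^2\le e^{CL^2/d}$.
\item[(d)] $\Var\sum_jf_j(Z_j)\le(1+2\Delta)\sum_j\Var f_j(Z_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Reveal the coordinates in order of decreasing $c_j$. By (A2), the increment of the Doob martingale at coordinate $j$ lies, given the past, in an interval of length $\Delta c_j$. Use orthogonality of the increments and Hoeffding's lemma.

(b) Change $z_S$ into $z_S'$ one coordinate at a time, apply (A2) to each change, and average over $z_S'\sim\mu_S$.

(c) Add the features of $J$ one at a time. Adding a new feature $k$ to a set $S$ raises the total variation distance by at most $\E\,\TV(\mu_k(\cdot\mid Z_S),F_k)$. After integration over $z_k$, it multiplies the squared density ratio at $z_S$ by at most $1+2\kappa^2\TV(\mu_k(\cdot\mid z_S),F_k)$. Average over $k$ and use (b).

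(d) For centered $f_j$ and $j\ne k$,
\[
|\E f_j(Z_j)f_k(Z_k)|\le\tfrac12\int(f_j^2+f_k^2)\,d|\mu_{jk}-F_j\otimes F_k| .
\]
Sum over $j\ne k$ and apply (b) with $|S|=1$.
\end{proof}

Under (A0), part (b) and the first bound in (c) pass to the mixture $P$ by convexity.

The next lemma shows that any average of shallow trees is nearly additive. Its proof follows the conditional marginals as the coordinates are revealed, in the spirit of localization schemes \cite{CE}.

\begin{lemma}\label{lem:add}
Let $\mu$ be as in Lemma \ref{lem:weak} and let $L\le\sqrt d$. Let $f=\E_Jf_J$, where $|f_J|\le1$ and $f_J$ depends only on the features in $J$. Put $a_j(u)=\E_Q[f\mid Z_j=u]-\E_Qf$. Then
\[
g(z)=f(z)-\E_Qf-\sum_ja_j(z_j)\qquad\text{satisfies}\qquad\|g\|_{L^2(\mu)}\le CL^2d^{-3/4}.
\]
\end{lemma}

\begin{proof}
For signed measures $\nu=(\nu_1,\dots,\nu_d)$, let $g[\nu]=\int g\,d(\nu_1\otimes\dots\otimes\nu_d)$. Suppose the $\nu_k$ with $k\in S$ have total mass zero, the others are probability measures, and $|S|\ge2$. Then the additive part of $g$ contributes nothing, and $f_J[\nu]=0$ unless $J$ contains $S$. Hence, in the total variation norm,
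\begin{equation}\label{eq:multi}
|g[\nu]|\le\tau^{|S|}\prod_{k\in S}\|\nu_k\| .
\end{equation}

Let $Z\sim\mu$. Let $\nu_k^t$ be the law of $Z_k$ given $Z_1,\dots,Z_t$, and let $\sigma_k^t=\nu_k^t-\nu_k^{t-1}$. The $\sigma_k^t$ are martingale differences of total mass zero, and $\sum_k\|\sigma_k^t\|\le2\Delta$ by (A2). Let $\beta_k^t(u)$ be $g[\nu^t]$ with the $k$th argument replaced by $\delta_u-F_k$. We have $g[\nu^0]=0$ and $g[\nu^d]=g(Z)$. Taylor's formula on each segment from $\nu^{t-1}$ to $\nu^t$, with \eqref{eq:multi} for the remainder, gives
\[
g(Z)=\sum_{t=1}^dM_t+O(d\tau^2),\qquad M_t=\sum_k\int\beta_k^{t-1}\,d\sigma_k^t .
\]
The $M_t$ are martingale differences.

Apply the same expansion to $\beta_k^t(u)$ in the arguments other than the $k$th. It starts from $\beta_k^0(u)=0$, by the definition of $a_k$. By \eqref{eq:multi}, it is a martingale with increments $O(\tau^2)$ plus a remainder $O(d\tau^3)$. Azuma's inequality and $\tau\sqrt d\le1$ give $\E\beta_k^t(u)^4\le Cd^2\tau^8$ for all $k,t,u$.

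By (A1), the conditional expectation of the measure $|\sigma_k^t|$ given $Z_1,\dots,Z_{t-1}$ is at most $2\kappa$ times Lebesgue measure. H\"older's inequality therefore yields
\[
\E M_t^4\le(2\Delta)^3\,\E\sum_k\int(\beta_k^{t-1})^4\,d|\sigma_k^t|\le Cd^3\tau^8 .
\]
By orthogonality, $\|\sum_tM_t\|_2\le Cd^{5/4}\tau^2=CL^2d^{-3/4}$. This also dominates $d\tau^2$.
\end{proof}

\subsection{Verification of the examples}\label{app:examples}

For independent blocks of size at most $r$, (A2) holds with $\Delta=r$. By (A1), the variance of $\sum_jf_j(Z_j)$ over a block is at least $\kappa^{-2}\max_j\Var f_j(Z_j)$, as one sees by conditioning on all features but one. Lindeberg's theorem gives (A3).

Now take a Markov chain with initial and transition densities in $[1/\kappa_0,\kappa_0]$. Then (A1) holds with $\kappa=\kappa_0^4$. Given $(Z_S,Z_j)$, the free coordinates on each side of $j$ form a Markov chain running away from $j$, with transition densities at least $\kappa_0^{-4}$. Two such chains can be made to merge with probability at least $\kappa_0^{-4}$ at each step. So (A2) holds with $\Delta=1+2\kappa_0^4$.

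Assumption (A3) follows from Dobrushin's theorem in the form proved in \cite{SV}. If all transition kernels have contraction coefficient at most $1-\alpha$ and $V=\sum_j\Var f_j(Z_j)$, then $\Var\sum_jf_j(Z_j)\ge\alpha V/4$. The sum is asymptotically normal when $\max_j\|f_j\|_\infty^2/(\alpha^3V)\to0$.

\section{Proof of Theorems}

We often use $P_0,P_1\le P/\varepsilon$ to transfer bounds from $Z\sim P$ to $X$ and $Y$. We also use that the convergence in (A3) is uniform over families $(f_j)$ with given bounds, since otherwise a sequence of families would violate it.

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}
By Lemma \ref{lem:ideal}, it suffices to treat $h^*$.

\textit{Step 1: removing repeated features.} Let $K$ be the number of distinct features in $J$, so that $\E(L-K)\le L^2/d$. Let $B'(x)$ be the box obtained by keeping only the first cut in each feature. The other cuts can be applied afterwards, so \eqref{eq:cut} gives
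\[
0\le\E_\Pi\log\frac{P(B'(x))}{P(B(x))}\le\frac{CL^2}d .
\]
By the definition of $\varphi_j$, we have $\E_\Pi\log Q(B'(x))=-(\E K)A(x)$. Thus, uniformly in $x$,
\begin{equation}\label{eq:dec}
h^*(x)=b_\psi-2LA(x)+2D'(x)+O(L^2/d),\qquad D'(x)=\E_\Pi\log\frac{P(B'(x))}{Q(B'(x))}.
\end{equation}

\textit{Step 2: a pointwise upper bound.} If $I$ is the side of a uniform cut that contains $u$, then $\E[\mathbf 1\{v\in I\}/F_j(I)]=\rho_j(u,v)$. In particular $\int\rho_j(u,v)\,dF_j(v)=1$, so $\E R(x,Z')=0$. Jensen's inequality gives
\[
e^{D'(x)}\le\E_\Pi\frac{P(B'(x))}{Q(B'(x))}=\E_{Z'}\E_J\prod_{j\in J}\rho_j(x_j,Z_j'),
\]
where the product is over the distinct features of $J$. Given $K$, these form a uniformly random $K$-subset. By Maclaurin's inequality, the average of the product is at most $(1+R(x,Z'))^K$. The variable $1+R(x,Z')$ is nonnegative with mean one, so its moments increase with their order. Hence
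\[
D'(x)\le\log\E(1+R(x,Z'))^L\le\Gamma(x):=\log\E e^{LR(x,Z')},\qquad\text{and }\Gamma(x)\ge0 .
\]

\textit{Step 3: a lower bound on average.} The quantity $\E D'(Z)$ is an average of Kullback--Leibler divergences, so it is nonnegative. Therefore
\begin{equation}\label{eq:Dprime}
\E|D'(Z)|\le2\,\E\max(D'(Z),0)\le2\,\E\Gamma(Z).
\end{equation}
Substituting in \eqref{eq:dec} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

\begin{proof}
We have $0\le\rho_j(u,\cdot)\le\kappa\log\frac1{u(1-u)}$. By (A0), $R(x,\cdot)$ has mean zero under both $P_0$ and $P_1$. Applying Lemma \ref{lem:weak}(a) to each of them gives, for $Z\sim P$ and every $L$,
\begin{equation}\label{eq:Gamma}
\E\Gamma(Z)\le C\frac{L^2}{d^2}\sum_j\E\log^2\frac1{Z_j(1-Z_j)}\le\frac{CL^2}d .
\end{equation}

\textit{Case 1: $L\ge d^{1/10}$.} The bound in Theorem \ref{thm:general} is $o(L/\sqrt d)$, and we take $\hat b=b_\psi$.

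\textit{Case 2: $L<d^{1/10}$.} Put
\[
e_J(x)=h_J(x)-b_\psi+2\sum_{s=1}^L\varphi_{J_s}(x_{J_s}),\qquad e=\E_Je_J=\hat h-b_\psi+2LA .
\]
Then $|e_J|\le CL$. If $J$ has no repeated feature,
\[
e_J=(h_J-h_J^*)+2\,\E_U\log W,\qquad W=P(B)/Q(B).
\]
Since $|\log W|\le CL$, we have $\log^2W\le CL^2|W-1|$. Also $\E_Q|W-1|\le2\TV(P_J,Q_J)$. Changing the law of the query in Lemma \ref{lem:ideal} from $P$ to $Q$ costs at most $CL^2\TV(P_J,Q_J)$. A feature is repeated with probability at most $L^2/d$. So Lemma \ref{lem:weak}(c) gives
\[
\E\,\E_J\E_Qe_J^2\le C(\psi^{-2\gamma}+L^4/d)\to0,
\]
where the outer expectation is over the sample.

Condition on the sample and apply Lemma \ref{lem:add} to $e/(CL)$, with $\mu=P_0$ or $\mu=P_1$. This gives
\[
e(Z)=\E_Qe+\sum_ja_j(Z_j)+O_P(L^3d^{-3/4}),
\]
and the remainder is $o_P(L/\sqrt d)$. Here $a_j=\E_J[\mathbf 1\{j\in J\}e_{J,j}]$, where $e_{J,j}=\E_Q[e_J\mid Z_j]-\E_Qe_J$. The $e_{J,j}$ are orthogonal projections of $e_J$ in $L^2(Q)$. By Cauchy--Schwarz and Bessel's inequality,
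\[
\sum_j\E_Qa_j^2\le\tau\,\E_J\sum_j\E_Qe_{J,j}^2\le\tau\,\E_J\E_Qe_J^2=o_P(\tau).
\]
Lemma \ref{lem:weak}(d) shows that $\sum_ja_j(Z_j)=o_P(\sqrt{L/d})$. We take $\hat b=b_\psi+\E_Qe$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(i)}

\begin{proof}
Passing to subsequences, we may assume that $\psi\to\infty$ or that $\psi$ is constant.

Suppose $\psi\to\infty$. The $\varphi_j$ are bounded and $\varphi_j''\ge4/\kappa$ almost everywhere, so $\Var\varphi_j(Z_j)\ge c$. By (A0) and (A3), $\sqrt d\,(A(Y)-A(X))$ is centered and asymptotically normal, with variance of order one. Theorem \ref{thm:limit} gives the claim.

If $\psi=2$, then $\hat h\equiv1$. So let $\psi\ge3$ be fixed, and let the constants depend on it. Given the sample, Lemma \ref{lem:add} yields
\[
\hat h(X)-\hat h(Y)=\sum_j\big(a_j(X_j)-a_j(Y_j)\big)+O_P(d^{-3/4}),
\]
where now $a_j=\E_Q[\hat h\mid Z_j]-\E_Q\hat h$ and $|a_j|\le C/d$. We will apply (A3) conditionally to the functions $d\,a_j$. It suffices to show that $\sum_j\E_Qa_j^2\ge c/d$ with probability tending to one.

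\textit{Step 1: reduction to a sample from $Q$.} For a small fixed $\delta>0$, let
\[
T=\frac1\delta\sum_j\Big(\int_{2\delta}^{3\delta}a_j(u)\,du-\int_0^\delta a_j(u)\,du\Big).
\]
By Cauchy--Schwarz, $T^2\le C\delta^{-1}d\sum_j\E_Qa_j^2$. So it is enough to show that $T\ge c$ with probability tending to one.

Only the features in $J$ contribute to the sum for a given $J$. Thus $T$ is an average, over $J$ and the subsample, of a bounded function of at most $\psi$ rows and $L$ columns of the data. By Lemma \ref{lem:weak}(c), used with $2L$ features, $\E T$ and $\E T^2$ change by $O(1/d)$ if the sample is drawn from $Q$. For such a sample, terms with disjoint feature sets are independent, so $\Var T=O(1/d)$. It remains to show that $\E T\ge c$ for a sample from $Q$. Up to an error $O(1/d)$, we may assume that $J$ has no repeated feature.

\textit{Step 2: the mean.} Let $j=J_s$. Take two queries that agree outside coordinate $j$, where they have values $u\in[0,\delta]$ and $u'\in[2\delta,3\delta]$. Their paths can separate only at step $s$, and only if that cut falls in $[0,3\delta]$. The $j$th coordinates of the $N\le\psi$ points in their node are i.i.d.\ from $F_j$. If $N=2$, the two path lengths are equal. Suppose $N\ge3$.

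If exactly one point of the node lies in $[0,3\delta]$, a separating cut sends $u$ to a singleton and $u'$ to a node with at least two points. The path length of $u'$ then exceeds that of $u$ by at least $1$. For $s=1$ this happens with probability at least $c\delta^2$: it suffices that the point lies in $[0,\delta]$ and the cut in $(\delta,2\delta)$.

The only other way to separate is to have at least two points and the cut in $[0,3\delta]$. This has probability $O(\delta^{5/2})$. Indeed, the two points cost $O(\delta^2)$. In addition, either a third point lies in $[0,\sqrt\delta]$, or the range exceeds $\sqrt\delta/2$ and the cut must hit $[0,3\delta]$. Each alternative costs $O(\sqrt\delta)$.

Path lengths are bounded, so $\E T\ge c\delta^2-C\delta^{5/2}-O(1/d)$. A small $\delta$ completes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main}(ii) and \ref{thm:order}}

\begin{proof}
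Write
\begin{equation}\label{eq:HD}
h^*=b_\psi+2H+2D,\qquad H(x)=\E_\Pi\log Q(B(x)),\qquad D(x)=\E_\Pi\log\frac{P(B(x))}{Q(B(x))},
\end{equation}
and put $\lambda=\sqrt d\,\tau^{p-1}$. Then $\lambda$ tends to $0$ or to $\infty$ exactly when $\log\psi/d_p$ does, and $d_2=\sqrt d$.

\textit{Step 1: the marginal term.} We have $H(x)=\sum_jH_j(x_j)$, where $H_j(u)=\E_\Pi\log F_j(I)$ and $I$ is the interval of feature $j$ that contains $u$. We claim that $\Var H_j(Z_j)\le C\tau^2$. For $L\le d$ this follows from \eqref{eq:cut}.

For $L>d$, let $l$ and $l'$ be the distances from $u$ to the ends of $I$. Each cut of feature $j$ multiplies one of them by a uniform variable, so $\E\log(ll')=\log(u(1-u))-L/d$. Moreover
\[
2\log|I|=\log(ll')-\log(V(1-V)),\qquad V=l/|I| ,
\]
and $V$ is uniform when $u$ is uniform. Since $\log F_j(I)=\log|I|+O(1)$, the function $H_j+L/(2d)$ is bounded in $L^2[0,1]$. This proves the claim. By (A0) and Lemma \ref{lem:weak}(d),
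\[
H(X)-H(Y)=O_P(\tau\sqrt d).
\]

\textit{Step 2: the signal.} Suppose $L\ge p$. Let $P'$ be the product of the marginals of $P_0$ on the sets $T_i$ and on the remaining single features. Put
\[
G(x)=\E_\Pi\log\frac{P'(B(x))}{Q(B(x))}=\sum_iG_i(x_{T_i}).
\]
The $i$th log-ratio is bounded, and it vanishes unless $J$ meets $T_i$. So $|G_i|\le C\tau$, and $\Var G(X)\le Cd\tau^2$ by Lemma \ref{lem:weak}(a).

The mean $\E G_i(X)$ is the expected Kullback--Leibler divergence between $P_0$ and $Q$ on the partition of the features in $T_i$. All $p$ of these features are cut with probability at least $(1-(1-1/d)^{\lfloor L/p\rfloor})^p\ge c\tau^p$. Given this, with probability at least $c$ the first cut of each lies within $\eta/(4p\kappa)$ of $z_j$. The c.d.f.s in (A4) are $\kappa$-Lipschitz in each argument, so the total variation distance on the partition is then at least $\eta/2$. Pinsker's inequality gives
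\begin{equation}\label{eq:signal}
\E G(X)\ge cd\tau^p .
\end{equation}

\textit{Step 3: detection when $\lambda\to\infty$.} Jensen's inequality and summation over the boxes of $\Pi$ give
\[
\E e^{D(Y)}\le\E_\Pi\sum_BP(B)=1,\qquad\E e^{G(X)-D(X)}\le\E_\Pi\sum_B\frac{P_0(B)P'(B)}{P(B)}\le2 .
\]
So $D(Y)$ and $G(X)-D(X)$ are bounded above in probability. Together with Lemma \ref{lem:ideal} and Steps 1 and 2, this yields
\[
\hat h(X)-\hat h(Y)\ge cd\tau^p-O_P(1+\tau\sqrt d).
\]
Since $d\tau^p=\lambda\tau\sqrt d$ and $\tau\sqrt d\ge\lambda\to\infty$, the AUC tends to $1$ in both theorems.

\textit{Step 4: necessity in Theorem \ref{thm:main}(ii).} By part (i), it remains to consider a subsequence on which $L/\sqrt d$ has a finite positive limit. Since $P\ge\varepsilon Q$, we have $D'\ge\log\varepsilon$. Let $\bar A=A-\E_QA$. By \eqref{eq:dec} and Lemma \ref{lem:ideal},
\[
\hat h(X)-\hat h(Y)\le2L\bar A(Y)+\big[2D'(X)-2L\bar A(X)\big]+C+o_P(1).
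\]
The bracket is independent of $Y$. It is tight by \eqref{eq:Dprime}, \eqref{eq:Gamma} and Lemma \ref{lem:weak}(d). The term $2L\bar A(Y)$ is asymptotically normal with variance of order one. So the right side is negative with probability bounded away from zero.

\textit{Step 5: Theorem \ref{thm:order} when $\lambda\to0$.} If $L<d^{1/10}$, Theorem \ref{thm:main}(i) applies. Otherwise Lemma \ref{lem:ideal} gives $\hat h-h^*=o_P(\tau\sqrt d)$ at $X$ and at $Y$.

The ratio $W_0=P_0(B)/Q(B)$ is a product over blocks. Each factor lies in $[\kappa^{-2r},\kappa^{2r}]$, and it equals one unless $J$ contains $p$ features of that block. Since $P(B)/Q(B)=(1-\varepsilon)W_0+\varepsilon$,
\[
|D|\le\E_\Pi|\log W_0|\le Cd\tau^p=o(\tau\sqrt d).
\]
Finally $\tau\to0$, and $H_j=-\tau\varphi_j+O(\tau^2)$ uniformly by \eqref{eq:cut}. By (A3), $(H(X)-H(Y))/(\tau\sqrt d)$ is centered and asymptotically normal, with variance of order one. Now \eqref{eq:HD} shows that the AUC tends to $1/2$.
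\end{proof}

\subsection{Proof of Theorem \ref{thm:repair}}

\begin{proof}
The proof of Lemma \ref{lem:ideal} uses only that each subsample is i.i.d.\ and independent of the query. So it applies to $\hat h_Q$, with idealized score $b_\psi+2H$ and a query from $Q$. Cauchy--Schwarz and the second bound in Lemma \ref{lem:weak}(c) transfer it, in $L^1$, to a query from $P_0$. Hence, for $Z=X$ and $Z=Y$,
\[
\hat h_Q(Z)-\hat h(Z)=-2D(Z)+O_P(\psi^{-\gamma}).
\]
Using $d^{2p}$ trees adds an error $O_P(Ld^{-p})$. Both errors are $o_P(d\tau^p)$.

Jensen's inequality gives $\E D(Y)\le0$. Let $W_0=P_0(B)/Q(B)$. Concavity of the logarithm, nonnegativity of the divergence of $P_0$ from $P'$, and \eqref{eq:signal} give
\[
\E D(X)\ge(1-\varepsilon)\E\log W_0(X)\ge(1-\varepsilon)\E G(X)\ge cd\tau^p .
\]
By Lemma \ref{lem:weak}(a), it now suffices to show that changing one coordinate changes $D$ by $o(\sqrt d\,\tau^p)$.

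Under the hypotheses of Theorem \ref{thm:order}, such a change alters $\log W_0$ by at most $C$, and only if $J$ contains $p$ features of the block concerned. The map $t\mapsto\log((1-\varepsilon)e^t+\varepsilon)$ is $1$-Lipschitz. So $D$ changes by $O(\tau^p)$.

Under the hypotheses of Theorem \ref{thm:main}(ii), coordinate $j$ matters only if $j\in J$. The law of $\Pi$ given $J$ does not depend on the order of $J$. So the change is at most
\[
2\tau\sup_x\E\Big[\Big|\log\frac{P(B(x))}{Q(B(x))}\Big|\ \Big|\ J_1=j\Big].
\]
Consider the increments of $\log(P(B_s)/Q(B_s))$. The first is zero, and all are bounded by \eqref{eq:cond}. A later step repeats a feature with probability at most $\tau$. If it uses a new feature $k$, let $\theta_k$ be the total variation distance between $F_k$ and the $k$th marginal of $P(\cdot\mid B_{s-1})$. The absolute increment is then at most
\[
C\min\Big(1,\frac{\theta_k}{U_s\wedge(1-U_s)}\Big),
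\]
whose mean over $U_s$ is at most $C\theta_k^{3/4}$. Lemma \ref{lem:weak}(b) gives $\sum_k\theta_k\le\Delta L$. By concavity, each increment has mean absolute value $O(\tau^{3/4})$. So $D$ changes by $O(L\tau^{7/4})$, which is $o(\sqrt d\,\tau^2)$ because $L=O(d^{1/4})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dtm} and Corollary \ref{cor:sep}}

\begin{proof}
Translate the data so that the common mean is zero, and let $V=\tr\Sigma_0=\tr\Sigma_1\asymp d$. For a query $Z\sim P_a$ and the $i$th training point $Z^i$, write $\|Z-Z^i\|^2=2V+\sqrt d\,(\zeta+\xi_i)$, where
\[
\zeta=\frac{\|Z\|^2-V}{\sqrt d},\qquad\xi_i=\frac{\|Z^i\|^2-V-2\langle Z,Z^i\rangle}{\sqrt d}.
\]
Given $Z$, the $\xi_i$ are i.i.d. If $Z^i$ comes from $P_b$, then $\xi_i$ is centered with variance
\[
v_b(Z)=w_b-\frac4d\sum_jZ_j\Cov_{P_b}(\|Z^i\|^2,Z^i_j)+\frac4dZ^\top\Sigma_bZ .
\]
By Lemma \ref{lem:weak}(b), these covariances and the absolute row sums of $\Sigma_b$ are bounded. So $v_b$ is bounded, and one coordinate changes it by $O(1/d)$. Its mean is $v_{ab}$, and Lemma \ref{lem:weak}(a) gives $v_b(Z)=v_{ab}+o_P(1)$. By (A3), all $w_b$ and $v_{ab}$ lie in a compact subset of $(0,\infty)$. We pass to a subsequence on which they converge.

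Apply (A3), given $Z$, to $f_j(u)=(Z_j-u)^2$. It shows that the conditional c.d.f.\ of $\xi_i$ is uniformly within $o_P(1)$ of $\Psi_a$. Since $n\to\infty$, the same is true of the empirical c.d.f.\ of the $\xi_i$. Their empirical second moment is $O_P(1)$. Hence the $k$th smallest $\xi_i$ is $\Psi_a^{-1}(m)+o_P(1)$, and the mean of the $k$ smallest is $\frac1m\int_0^m\Psi_a^{-1}+o_P(1)$.

For $q<\infty$, use $(1+y)^{q/2}=1+qy/2+O(y^2)$, valid on $[-1,C]$, at $y=\sqrt d\,(\zeta+\xi_i)/(2V)$. For every $q\in[1,\infty]$ we obtain
\[
\DTM_q(Z)^2=2V+\sqrt d\,\big(\zeta+t_a+o_P(1)\big).
\]
The values of $\zeta$ at $X$ and at $Y$ are independent and asymptotically $N(0,w_0)$ and $N(0,w_1)$. This proves the proposition.

In the corollary, $\Sigma_1$ is the diagonal of $\Sigma_0$, so $v_{00}-v_{10}\ge4\eta$. At $\varepsilon=0$ and for $m<1/2$,
\[
t_1-t_0\ge\Phi^{-1}(1-m)\big(\sqrt{v_{00}}-\sqrt{v_{10}}\big),
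\]
which tends to infinity as $m\to0$, uniformly in $d$. Choose $m$ so that the limiting AUC at $\varepsilon=0$ exceeds $1-\delta/3$. By continuity and compactness, it exceeds $1-\delta/2$ for all $\varepsilon$ up to some $\varepsilon_0>0$. The proposition holds along every sequence with $n,d\to\infty$, which gives $n_0$. The statement about IForest is Theorem \ref{thm:main}(i), since $\psi\le n$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Angiulli} F. Angiulli. CFOF: a concentration free measure for anomaly detection. arXiv:1901.04992, 2019.
\bibitem{DTM} F. Chazal, D. Cohen-Steiner and Q. M\'erigot. Geometric inference for probability measures. \emph{Found. Comput. Math.} 11, 2011.
\bibitem{CZ} X. Chen and X. Zhang. A near-linear time sampler for the Ising model with external field. \emph{SODA}, 2023.
\bibitem{CE} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022.
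\bibitem{Dhouib} H. Dhouib, A. Wilms and P. Boes. Distribution and volume based scoring for Isolation Forests. arXiv:2309.11450, 2023.
\bibitem{GAR} X. Gu, L. Akoglu and A. Rinaldo. Statistical analysis of nearest neighbor methods for anomaly detection. \emph{NeurIPS}, 2019. arXiv:1907.03813.
\bibitem{ADBench} S. Han, X. Hu, H. Huang, M. Jiang and Y. Zhao. ADBench: anomaly detection benchmark. \emph{NeurIPS}, 2022.
\bibitem{Jain} S. Jain, A. Seth and Y. Tomar. Corrected mean depths and pairwise score fluctuations in isolation trees. arXiv:2611.41656, 2026.
\bibitem{IF} F. T. Liu, K. M. Ting and Z.-H. Zhou. Isolation forest. \emph{ICDM}, 413--422, 2008.
\bibitem{Marton} K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24, 1996.
\bibitem{Morales} F. A. Morales, J. M. Ram\'irez and E. A. Ramos. A mathematical assessment of the isolation random forest method for anomaly detection in big data. \emph{Math. Methods Appl. Sci.}, 2023.
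\bibitem{Pelletier} B. Pelletier. On the statistical properties of the isolation forest anomaly detection method. \emph{Electron. J. Statist.} 18(2):4322--4381, 2024.
\bibitem{Ren} J. Ren et al. Likelihood ratios for out-of-distribution detection. \emph{NeurIPS}, 2019.
\bibitem{SV} S. Sethuraman and S. R. S. Varadhan. A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains. \emph{Electron. J. Probab.} 10, 2005.
\bibitem{SH} T. Shi and S. Horvath. Unsupervised learning with random forest predictors. \emph{J. Comput. Graph. Statist.} 15, 2006.
\bibitem{Ting} K. M. Ting, G.-T. Zhou, F. T. Liu and S. C. Tan. Mass estimation. \emph{Machine Learning} 90, 2013.
\bibitem{Zheng} Q.-C. Zheng, S.-Q. Zhang, S.-H. Lyu, Y. Jiang and Z.-H. Zhou. Theoretical investigation on inductive bias of isolation forest. arXiv:2505.12825, 2025.
\end{thebibliography}

\end{document}
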